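# The cost of adaptation in stochastic approximation

Claude

*Autonomous unpublished manuscript*

(regression / multiperiod control / least squares / second-order efficiency / Bayes risk)

**ABSTRACT** The root of a regression function $M:\mathbb R^d\to\mathbb R^d$ is sought from observations $y_i=M(x_i)+\epsilon_i$. The function is strongly monotone about its root, grows at most linearly, and is differentiable at the root with a Hölder remainder. Its Jacobian there is known only to lie in an affine space of dimension $k$. For independent $N(0,\Sigma)$ errors, and with fixed bounds on the root and on the constants in these conditions, the minimax expected value of the cost $\sum_1^nM(x_i)^\top\Sigma^{-1}M(x_i)$ is shown to be $d\log n+k\log\log n+O(1)$. A least squares scheme without exploratory observations achieves this cost for all independent, identically distributed errors having mean zero, covariance $\Sigma$, and finite moments of all orders. In the normal linear model with a smooth, compactly supported prior, the Bayes risk for a general quadratic cost has a corresponding two-term expansion with convergent remainder. For such priors in one dimension, the Lai–Robbins scheme, with its least squares slope lagged one step and truncated at valid prior bounds, is within a constant of the optimal control rule at every horizon.

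Suppose that at stage $i$ a level $x_i\in\mathbb R^d$ is selected and the response

$$y_i=M(x_i)+\epsilon_i \tag*{[1]}$$

is observed. The errors are independent and identically distributed, with mean $0$, nonsingular covariance matrix $\Sigma$, and finite moments of all orders. The unknown Borel function $M$ has root $\theta$ and Jacobian $B$ at $\theta$. We assume throughout that, for some $\mu,L>0$ and $0<\lambda\le1$ and for all $x$,

$$\langle M(x),x-\theta\rangle\ge\mu|x-\theta|^2,\qquad |M(x)|\le L|x-\theta|, \tag*{[2]}$$

$$|M(x)-B(x-\theta)|\le L|x-\theta|^{1+\lambda}. \tag*{[3]}$$

Here $|\cdot|$ is the Euclidean or operator norm, so that $|B|\le L$ and $|B^{-1}|\le1/\mu$. We write $|v|_Q^2=v^\top Qv$, and a bar denotes an average, as in $\bar x_n=n^{-1}\sum_1^nx_i$.

For $d=1$, put $B=\beta$ and $\Sigma=\sigma^2$. Lai and Robbins (1–3) studied the adaptive Robbins–Monro scheme

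$$x_{n+1}=x_n-y_n/(nb_n). \tag*{[4]}$$

They showed that, for suitable consistent estimates $b_n$ of $\beta$,

$$\sum_1^n(x_i-\theta)^2\sim(\sigma^2/\beta^2)\log n\quad\text{almost surely}, \tag*{[5]}$$

exactly as when $b_n\equiv\beta$. Their local convergence theorems (1) were designed for the truncated least squares slope, whose consistency is proved in ref. 3. To first order, therefore, ignorance of the slope costs nothing.

When $M$ is linear, the errors are normal, and $(\theta,\beta)$ has a prior distribution, minimizing the expected cost is the multiperiod control problem (4, 5). Its solution is a dynamic program, which has been approximated numerically (6) and which may move away from the estimated root in order to learn the slope. The first-order theory (2, 7, 8) does not say whether the gain from such experimentation is bounded, or whether the loss from not knowing the slope is bounded. We show that the gain is bounded, and that the loss is unbounded and can be determined up to an additive constant. The first step is to find the expected cost of [4].

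**THEOREM 1.** *Let $d=1$, let $x_1$ be a constant, and let $0<b'<\beta<b''$. In [4], let $b_n$ be the least squares slope computed from the first $n-1$ observations and truncated to $[b',b'']$, with $b_n=b'$ if that slope is undefined. Then for every $\delta>0$,*

$$nE(x_n-\theta)^2=\frac{\sigma^2}{\beta^2}\Big\{1+\frac1{\log n}+O\big((\log n)^{\delta-3/2}\big)\Big\}. \tag*{[6]}$$

*Hence $E\sum_1^n(x_i-\theta)^2-(\sigma^2/\beta^2)(\log n+\log\log n)$ has a finite limit.*

For general $d$, suppose that $B$ is known to belong to an affine space $\mathcal B$ of matrices. Let $k$ be its dimension and $\mathcal B_0$ the parallel linear space. Thus $k=0$ for a known Jacobian, $k=d(d+1)/2$ for a symmetric one, and $k=d^2$ for an unrestricted one. Put

$$T_n=\sum_1^ny_i,\qquad \hat\Sigma_n=\frac1n\sum_1^ny_iy_i^\top,\qquad W_n=\sum_1^n(x_i-\bar x_n)(x_i-\bar x_n)^\top .$$

When $\hat\Sigma_n$ and $W_n$ are nonsingular, let $\hat B_n$ minimize $\sum_1^n|y_i-\bar y_n-A(x_i-\bar x_n)|^2_{\hat\Sigma_n^{-1}}$ over $A\in\mathcal B$. Let $a_n=\log\log(n+15)$. Starting from a constant $x_1$, define

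$$x_{n+1}=x_n-G_ny_n/n, \tag*{[7]}$$

where $G_n=\hat B_{n-1}^{-1}$ if this matrix exists and

$$|\hat B_{n-1}|\le a_n,\qquad|\hat B_{n-1}^{-1}|\le a_n,\qquad|T_{n-1}|\le n^{1/2}(\log n)^{1/10}, \tag*{[8]}$$

and $G_n=a_nI$ otherwise. The scheme requires no knowledge of $\mu$, $L$, $\lambda$, $\Sigma$, or the horizon.

To describe its cost, let $V=B^{-1}\Sigma B^{-\top}$, and let $A_1,\dots,A_k$ be a basis of $\mathcal B_0$ that is orthonormal for the inner product

$$(A,A')\mapsto\operatorname{tr}(A^\top\Sigma^{-1}A'V). \tag*{[9]}$$

Define

$$K_r=B^{-1}A_rB^{-1},\qquad\Lambda=\sum_{r=1}^kK_r\Sigma K_r^\top. \tag*{[10]}$$

The matrix $\Lambda$ does not depend on the basis, and $\operatorname{tr}(V^{-1}\Lambda)=k$. In the unrestricted case, taking $\Sigma^{-1/2}A_rV^{1/2}$ to be the matrix units gives $\Lambda=dV$.

**THEOREM 2.** *If $B\in\mathcal B$, the scheme [7] satisfies, for every $\delta>0$,*

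$$nE(x_n-\theta)(x_n-\theta)^\top=V+\frac{\Lambda}{\log n}+O\big((\log n)^{\delta-3/2}\big). \tag*{[11]}$$

*Hence for every positive definite $Q$ there is a finite $c$ such that*

$$E\sum_1^n|x_i-\theta|_Q^2=\operatorname{tr}(QV)\log n+\operatorname{tr}(Q\Lambda)\log\log n+c+o(1). \tag*{[12]}$$

*The bound in [11] holds for all $n\ge3$, with a constant depending only on $\delta,\mathcal B,\mu,L,\lambda$, the error distribution, and a bound on $|x_1-\theta|$. The same is true of [6], for fixed $b',b''$ and for $\beta$ in a compact subset of $(b',b'')$.*

Our main result is that no procedure improves on either term of [12]. By a *procedure* we mean any rule that selects $x_i$ from the earlier responses and an independent randomization. It may depend on the horizon, the prior, the cost, and $\Sigma$. Let $\mathcal B_+$ be the set of $B\in\mathcal B$ for which $B+B^\top$ is positive definite. Call a prior density $\pi$ on $\mathbb R^d\times\mathcal B$ *smooth* if $\pi=\phi^2$, where $\phi$ is continuously differentiable with compact support in $\mathbb R^d\times\mathcal B_+$.

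**THEOREM 3.** *Let $M(x)=B(x-\theta)$, let the errors be $N(0,\Sigma)$, and let $(\theta,B)$ be independent of the errors and have a smooth prior $\pi$. Let $Q=Q(B)$ be positive definite and continuously differentiable on $\mathcal B_+$. Put $\kappa_1=E\operatorname{tr}(QV)$ and $\kappa_2=E\operatorname{tr}(Q\Lambda)$. Then there is a finite constant $c^*$ such that*

$$\inf E\sum_1^n|x_i-\theta|_Q^2=\kappa_1\log n+\kappa_2\log\log n+c^*+o(1), \tag*{[13]}$$

*the infimum being over all procedures. The Bayes cost of [7] exceeds this infimum by an amount that is bounded in $n$. When $d=k=1$, the same holds for the scheme of Theorem 1, provided that $b'<\beta<b''$ on the support of $\pi$.*

**COROLLARY 1.** *Fix $\mu,L,\lambda$, and suppose that some $B\in\mathcal B$ has $|B|<L$ and $B+B^\top-2\mu I$ positive definite. Let $\mathcal M$ be the class of functions satisfying [2] and [3] with $|\theta|\le1$ and Jacobian in $\mathcal B$. For $N(0,\Sigma)$ errors,*

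$$\inf\ \sup_{M\in\mathcal M}E\sum_1^nM(x_i)^\top\Sigma^{-1}M(x_i)=d\log n+k\log\log n+O(1). \tag*{[14]}$$

Thus each coordinate of the root costs $\log n$, and each unknown parameter of the Jacobian costs $\log\log n$. The right side of [14] is the logarithm of the determinant of an information matrix with $d$ eigenvalues of order $n$ and $k$ of order $\log n$. Such determinants are familiar from universal coding (9) and least squares prediction (10). A lower bound here must also allow for the fact that the procedure decides how much information about $B$ is collected.

Earlier multivariate results include those of Wei (11), who obtained first-order efficiency by estimating the Jacobian from finite differences, and of Polyak and Juditsky (12), whose averaged estimate is efficient although the levels actually used have a cost growing like a power of $n$. The closest recent work is that of Liu (13) on the self-tuning regulator with unknown gain. His almost sure cost formula contains a $\log\log n$ term arising from a determinant, but its remainder is of the larger order $(\log n\,\log\log\log n)^{1/2}$. We know of no earlier determination of the second term in the expected cost of adaptive stochastic approximation, or of a lower bound of that precision.

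We use the following conventions in the proofs. Put $t_n=\max(1,\log n)$ and $t=t_n$. The letter $C$ denotes nonrandom constants that may change from line to line. Write $X=O^*(c_n)$ if

$$\|X\|_p\le C_{p,\delta}\,c_nt^{\delta}\qquad\text{for all }p\ge1\text{ and }\delta>0 .$$

By Hölder's inequality, such bounds may be multiplied. Call an event depending on $n$ *rare* if its probability is $O(t^{-p})$ for every $p$. Its indicator is then $O^*(t^{-p})$ for every $p$. If $X=O^*(c_n)$, the event $\{|X|>c_nt^\delta\}$ is rare. For martingale differences $X_i$ and $p\ge2$, the inequalities of Burkholder, Doob, and Minkowski (14) give

$$\Big\|\max_{j\le n}\Big|\sum_1^jX_i\Big|\Big\|_p\le C_p\Big(\sum_1^n\|X_i\|_p^2\Big)^{1/2}. \tag*{[15]}$$

Until Theorems 1 and 2 are proved, take $\theta=0$ and let $\mathcal F_n$ be generated by $\epsilon_1,\dots,\epsilon_n$. Both schemes have the form [7], with $G_n$ measurable with respect to $\mathcal F_{n-1}$ and $|G_n|+|G_n^{-1}|\le Ca_n$. In Theorem 1, $G_n=1/b_n$ and $\mathcal B=\mathbb R$, so that $\hat B_n$ is the ordinary least squares slope. Set $\rho_i=M(x_i)-Bx_i$ and

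$$S_n=\sum_1^n\epsilon_i,\qquad\tilde S_n=\sum_1^nG_i\epsilon_i,\qquad P_n=\sum_1^nx_ix_i^\top,$$

$$J_n=\sum_1^n\epsilon_ix_i^\top,\qquad U_n=\sum_1^n(\epsilon_i+\rho_i)(x_i-\bar x_n)^\top .$$

The error $\Delta=\hat B_n-B\in\mathcal B_0$ is determined by the normal equations

$$\operatorname{tr}(A^\top\hat\Sigma_n^{-1}\Delta W_n)=\operatorname{tr}(A^\top\hat\Sigma_n^{-1}U_n)\qquad\text{for all }A\in\mathcal B_0. \tag*{[16]}$$

We also have

$$\Xi_n:=1+\max_{j\le n}j^{-1/2}(|S_j|+|\tilde S_j|)=O^*(1). \tag*{[17]}$$

Indeed, [15] applied to $O(t)$ dyadic blocks gives $\|\Xi_n\|_p\le C_pa_nt^{1/p}$, and $p$ may be taken arbitrarily large.

The first two lemmas bound the levels before anything is known about the consistency of $\hat B_n$. Lemma 1 is a moment version of the idea behind refs. 1 and 3: a slope estimate that is too large slows convergence, but slow convergence spreads the levels and so corrects the estimate.

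**LEMMA 1.** *For the scheme of Theorem 1, $x_n=O^*(n^{-1/2})$.*

*Proof:* Since $\sum x_i^2(1+P_i)^{-3/2}\le2$, the martingale $\sum\epsilon_ix_i(1+P_i)^{-3/4}$ has a supremum with finite moments of all orders, by Rosenthal's inequality (14). Partial summation bounds $\sup_j|J_j|(1+P_j)^{-3/4}$ by twice that supremum. Hence

$$\Xi:=\Xi_n+\sup_j|J_j|(1+P_j)^{-3/4}=O^*(1).$$

It suffices to bound $n^{1/2}|x_n|$ by a constant times a fixed power of $\Xi$. All indices below are at most $n$.

Let $\tau_j=M(x_j)/(b_jx_j)$, with $M(x)/x$ read as $\beta$ at $0$. Then $\mu/b''\le\tau_j\le L/b'$. The sequence $w_j=x_j+\tilde S_{j-1}/j$ satisfies $|w_j-x_j|\le\Xi j^{-1/2}$ and

$$w_{j+1}=(1-\tau_j/j)w_j+\tau_j\tilde S_{j-1}/j^2-\tilde S_j/\{j(j+1)\}.$$

Fix an integer $j_0>L/b'$. We have $|x_j|\le C\Xi$ for $j\le j_0$, and

$$|w_{j+1}|\le(1-\tau_j/j)|w_j|+C\Xi j^{-3/2}\qquad(j\ge j_0). \tag*{[18]}$$

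Let $\nu=\min(\mu/b'',1/4)$ and $q=2+1/\nu$. Iterating [18] gives $|x_j|\le C\Xi j^{-\nu}$. By [3], for each $\eta>0$ we therefore have $|\rho_j|\le\eta|x_j|$ once $j\ge C_\eta\Xi^{1/\nu}$. Consequently

$$\sum_1^j\rho_i^2\le\eta^2P_j+C_\eta\Xi^q. \tag*{[19]}$$

For $j\ge12j_0$, choose $i\in[j/4,j/3]$ and $i'\in[2j/3,j]$ such that $x_i$ and $x_{i'}$ lie within $C(W_j/j)^{1/2}$ of $\bar x_j$. By [18], $|w_{i'}|\le2^{-\nu}|w_i|+C\Xi j^{-1/2}$. Hence $j\bar x_j^2\le C(W_j+\Xi^2)$, and so

$$P_j\le C(W_j+\Xi^2). \tag*{[20]}$$

For $j<12j_0$ this inequality is immediate. Next, [19] gives

$$|U_j|\le2\Xi(1+P_j)^{3/4}+P_j^{1/2}(\eta^2P_j+C_\eta\Xi^q)^{1/2}.$$

Choose $\eta$ small and then $C_1$ large. Since $q\ge4$, [20] shows that $P_j\ge C_1\Xi^q$ implies $|U_j|/W_j\le\beta/10$, and hence $b_{j+1}\le1.1\beta$. We may also arrange that $j\ge C_1\Xi^q$ implies $j\ge12j_0$ and $M(x_j)/x_j\ge0.9\beta$.

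Let $s$ be the first $j\le n$ for which $\min(j,P_{j-1})\ge C_1\Xi^q$, with $s=n$ if there is none. Then $\tau_j\ge3/4$ for $s\le j<n$, so [18] yields

$$n^{1/2}|w_n|\le C(s^{1/2}|w_s|+\Xi).$$

If $s-1<C_1\Xi^q$, then $s^{1/2}|w_s|\le C\Xi^{1+q/2}$. Otherwise $P_{s-2}<C_1\Xi^q$, so some $i\in[s/2,s-2]$ has $ix_i^2\le C\Xi^q$. In that case the same bound follows from $|w_s|\le|w_i|+C\Xi s^{-1/2}$. ∎

**LEMMA 2.** *For the scheme of Theorem 2, $x_n=O^*(n^{-1/2}t^{1/10})$.*

*Proof:* Put $\Xi=\Xi_{2n}+t_{2n}^{1/10}$. We choose, in this order, $c_0$ small, $\eta$ small, $C_1$ large, and $s_0$ large. For $s_0\le s\le n$, let $a=a_{2s}$ and $h=\lceil c_0s/a\rceil$. Then $h\le2c_0s/a\le s$, and $a/2\le a_j\le a$ on the block $s\le j\le s+h$.

Let $u=|x_s|$, and let $\omega$ be the maximum of $|x_j-x_s|$ on this block. Partial summation bounds the sums $\sum_{i=s}^jG_i\epsilon_i/i$ there by $C\Xi s^{-1/2}$. Thus $\omega\le2c_0L(u+\omega)+C\Xi s^{-1/2}$, which gives

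$$\omega\le4c_0Lu+C\Xi s^{-1/2}. \tag*{[21]}$$

Suppose first that $u\ge C_1a\Xi s^{-1/2}$, and put $v=x_s/u$. Then $\omega\le5c_0Lu$. By [2], throughout the block,

$$\langle v,M(x_j)\rangle\ge\frac{\mu(u-\omega)^2-L\omega(u+\omega)}{u}\ge\frac{\mu u}2,\qquad|M(x_j)|\le2Lu .$$

If [8] holds at two stages $i<j$ of the block, then

$$(j-i)\mu u/2\le\langle v,\,T_{j-1}-T_{i-1}-S_{j-1}+S_{i-1}\rangle\le C\Xi s^{1/2}.$$

So [8] holds at no more than $1+Cs/(C_1a)\le\eta h$ stages of the block. At all the others, $G_j=a_jI$. It follows that

$$\langle v,x_s-x_{s+h}\rangle\ge(1-\eta)h\frac{a\mu u}{8s}-\eta h\frac{2aLu}{s}-\frac{C\Xi}{s^{1/2}}\ge\frac{c_0\mu u}{10}.$$

Therefore

$$|x_{s+h}|^2\le(1-c_0\mu/5+25c_0^2L^2)u^2\le(1-c_0\mu/10)u^2 .$$

Because $h/s\to0$, we obtain $(s+h)|x_{s+h}|^2\le s|x_s|^2$.

If instead $u<C_1a\Xi s^{-1/2}$, then [21] gives $(s+h)^{1/2}|x_{s+h}|\le Ca\Xi$. Now cover $[s_0,n]$ by consecutive blocks. Induction over their endpoints, followed by [21] in the last block, gives $n^{1/2}|x_n|\le C(|x_{s_0}|+a_{2n}\Xi)$. The variable $x_{s_0}$ has all moments, so [17] completes the proof. ∎

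The next lemma shows that the errors alone spread the levels in every direction. A different quadratic identity is used for a similar purpose in ref. 13.

**LEMMA 3.** *For either scheme, suppose that $x_n=O^*(n^{-1/2}t^\gamma)$ with $0\le\gamma\le1/10$. Then for every $\delta>0$, outside a rare event, $\hat B_n$ exists and $|\hat B_n-B|\le t^{3\gamma+\delta-1/2}$.*

*Proof:* We may take $\delta\le1/10$. From [3] and [15],

$$\begin{gathered}\rho_n=O^*(n^{-1/2-\lambda/3}),\qquad\bar x_n,\ \hat\Sigma_n-\Sigma=O^*(n^{-1/2}t^\gamma),\qquad P_n=O^*(t^{1+2\gamma}),\\ J_n=O^*(t^{1/2+\gamma}),\qquad U_n-J_n,\ W_n-P_n=O^*(t^{2\gamma}).\end{gathered} \tag*{[22]}$$

The recursion gives the identity

$$nx_{n+1}x_{n+1}^\top=P_n+\sum_1^n\big\{i^{-1}G_iy_iy_i^\top G_i^\top-G_iy_ix_i^\top-x_i(G_iy_i)^\top\big\}.$$

Substituting [1] and applying [15] to the martingale terms, we get

$$P_n+\sum_1^n\frac{G_i\Sigma G_i^\top}{i}=\sum_1^n\big\{G_iM(x_i)x_i^\top+x_i(G_iM(x_i))^\top\big\}+O^*(t^{1/2+\gamma}).$$

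The left side is at least $tI/(Ca_n^2)$. Hence, outside a rare event, the Schwarz inequality gives

$$t\le Ca_n^3\,(v^\top P_nv\cdot\operatorname{tr}P_n)^{1/2}\qquad\text{for all unit vectors }v.$$

By [22], the least eigenvalue of $W_n$ is at least $t^{1-2\gamma-\delta/2}$ outside a rare event. Taking $A=\Delta$ in [16] now gives $|\Delta|\le C|U_n|t^{2\gamma+\delta/2-1}$ outside a rare event, and $U_n=O^*(t^{1/2+\gamma})$. ∎

**LEMMA 4.** *For either scheme, $x_n=O^*(n^{-1/2})$, the event $\{G_n\ne\hat B_{n-1}^{-1}\}$ is rare, and $H_n:=I-BG_n=O^*(t^{-1/2})$.*

*Proof:* Consider the scheme of Theorem 2. By Lemmas 2 and 3, $|\hat B_{n-1}-B|\le t^{-1/10}$ and $|x_n|\le n^{-1/4}$ outside a rare event. When these bounds hold and $n$ is large, both possible values of $G_n$ satisfy $\langle x_n,G_nM(x_n)\rangle\ge\frac34|x_n|^2$. Using Lemma 2 on the rare event, we obtain

$$|x_{n+1}|^2\le\Big(1-\frac3{2n}\Big)|x_n|^2-\frac2n\langle x_n,G_n\epsilon_n\rangle+O^*(n^{-2}).$$

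When this is iterated, the term of index $i$ receives a nonrandom positive weight of order $(i/n)^{3/2}$. If $x_n=O^*(n^{-1/2}t^\gamma)$ with $\gamma\ge0$, then [15] gives $|x_{n+1}|^2=O^*(t^\gamma/n)$. Thus $\gamma$ can be halved any number of times, and $x_n=O^*(n^{-1/2})$. For the other scheme this is Lemma 1.

Now apply Lemma 3 with $\gamma=0$, and note that $T_n=O^*(n^{1/2})$. Failure of [8], or truncation in Theorem 1, is then rare. The bound on $H_n$ follows from Lemma 3 and $|H_n|\le Ca_n$. ∎

The gains are correlated with the errors at the order that matters in [11]. We deal with this correlation by means of the Helmert residuals

$$e_1=0,\qquad e_i=\epsilon_i-\frac{S_{i-1}}{i-1}\quad(i\ge2),\qquad Y_n=\sum_1^ne_i .$$

Let $Z_n=S_nS_n^\top-n\Sigma$, which is a martingale. Note that $Y_n=O^*(n^{1/2})$ and $Z_n=O^*(n)$. From here on, $m=\lfloor n/t^4\rfloor$ for large $n$, so that $\log(n/m)=O(\log t)$.

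**LEMMA 5.** *(a) $E(e_iS_n^\top\mid\mathcal F_{i-1})=-Z_{i-1}/(i-1)$ for $2\le i\le n$.*

*(b) $E(Y_n\mid S_n)=0$.*

*(c) $Y_n=Y_n^0+O^*(m^{1/2})$, where $Y_n^0$ is a linear combination of $\epsilon_{m+1},\dots,\epsilon_n$ with covariance matrix $n\{\Sigma+O(t^{-3})\}$.*

*Proof:* Part (a) is a direct calculation. For (b), $Y_n$ is a linear combination of $\epsilon_1,\dots,\epsilon_n$ whose coefficients sum to zero, and $E(\epsilon_i\mid S_n)=S_n/n$. For (c), let $Y_n^0=Y_n-E(Y_n\mid\mathcal F_m)$, and observe that

$$E(Y_n\mid\mathcal F_m)=Y_m-S_m\sum_{m\le i<n}i^{-1}=O^*(m^{1/2}).$$

The $e_i$, $i\ge2$, are uncorrelated with covariance matrices $i\Sigma/(i-1)$. Hence $Y_n$ has covariance matrix $\{n+O(t)\}\Sigma$, and (c) follows. ∎

*Proof of Theorems 1 and 2:* Both $y_i$ and $e_i$ are, for $i\ge2$, the sum of $\epsilon_i$ and a term $O^*(i^{-1/2})$. Whenever they are summed against $\mathcal F_{i-1}$-measurable coefficients, we apply [15] to the first part and the triangle inequality to the second.

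The recursion can be written as $iBx_{i+1}=(i-1)Bx_i-\epsilon_i+H_iy_i-\rho_i$. By Lemma 4, therefore,

$$nBx_{n+1}=-S_n+D_n,\qquad D_n:=\sum_1^n(H_iy_i-\rho_i)=O^*\big((n/t)^{1/2}\big). \tag*{[23]}$$

It follows that, for $i\ge2$,

$$y_i-e_i=\frac{D_{i-1}}{i-1}+\rho_i=O^*\big((it_i)^{-1/2}\big). \tag*{[24]}$$

The recursion also gives $x_i-\bar x_{i-1}=-(i-1)^{-1}\sum_{l<i}G_ly_l$. Since $G_l=B^{-1}(I-H_l)$,

$$x_i-\bar x_{i-1}=z_i+O^*\big((it_i)^{-1/2}\big),\qquad z_i:=-B^{-1}Y_{i-1}/(i-1). \tag*{[25]}$$

By [23], $Bx_{i+1}x_{i+1}^\top B^\top=\Sigma/i+Z_i/i^2+O^*(i^{-1}t_i^{-1/2})$. Moreover,

$$\sum_{i<n}\frac{Z_i}{i^2}=\sum_{l<n}(Z_l-Z_{l-1})\sum_{l\le i<n}i^{-2}=O^*(t^{1/2})$$

by [15]. Hence

$$P_n=tV+O^*(t^{1/2}). \tag*{[26]}$$

We next expand the gains on the interval $m\le j\le n$. All estimates are uniform in $j$ there. The usual updating formulas are

$$W_i-W_{i-1}=\frac{i-1}{i}(x_i-\bar x_{i-1})(x_i-\bar x_{i-1})^\top,$$

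$$U_i-U_{i-1}=\frac{i-1}{i}(e_i+\rho_i-\bar\rho_{i-1})(x_i-\bar x_{i-1})^\top .$$

Together with [22] and [25], they give $W_j-W_m=O^*(1)$ and

$$U_j-U_m=U_j^0+O^*(t^{-1/2}),\qquad U_j^0:=\sum_{m<i\le j}e_iz_i^\top=O^*(1). \tag*{[27]}$$

Regard the solution $\Delta$ of [16] as a function of the three matrices $(U_n,W_n,\hat\Sigma_n)$, and let $F=\Delta(B+\Delta)^{-1}$. This function is smooth near $\xi=(0,V,\Sigma)$ and vanishes when its first argument does. By [9], its differential at $\xi$ is the linear map

$$\Phi(U)=\sum_r\operatorname{tr}(A_r^\top\Sigma^{-1}U)\,A_rB^{-1}$$

of the first argument alone. Put $\xi_j=(U_j/t,W_j/t,\hat\Sigma_j)$. By Lemma 4, $H_{j+1}=F(\xi_j)$ outside a rare event. By [22], [26], and [27], $\xi_j-\xi=O^*(t^{-1/2})$ and $\xi_j-\xi_m=O^*(t^{-1})$. Write $H=H_{m+1}$, which is $\mathcal F_m$-measurable. Taylor's theorem gives

$$H=t^{-1}\Phi(J_m)+O^*(t^{-1}),\qquad H_{j+1}-H=t^{-1}\Phi(U_j^0)+O^*(t^{-3/2}). \tag*{[28]}$$

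The rare events do not affect these moment bounds, since all the terms involved are $O^*(1)$. The second remainder is $\mathcal F_j$-measurable.

By the definition of $D_j$,

$$D_j=HT_j+\sum_{m<i\le j}(H_i-H)y_i-\sum_{m<i\le j}\rho_i+O^*(m^{1/2}). \tag*{[29]}$$

From [24] and [28] we first obtain $D_j=HY_j+O^*(j^{1/2}/t+m^{1/2})$. Substituting this in [24] and summing gives

$$T_n=Y_n+H\sum_{m\le j<n}Y_j/j+O^*(n^{1/2}/t).$$

Returning to [29], and using [24] and [28] again, we find

$$D_n=HY_n+H^2\sum_{m\le j<n}\frac{Y_j}{j}+\frac1t\sum_{m<l<i\le n}\Phi(e_lz_l^\top)e_i+O^*(n^{1/2}t^{-3/2}). \tag*{[30]}$$

Multiply [30] by $S_n^\top$ and take expectations. By Lemma 5(a), for $m\le j\le n$,

$$E(Y_jS_n^\top\mid\mathcal F_m)=Y_mS_m^\top-Z_m\sum_{m<i\le j}(i-1)^{-1}=O^*(m).$$

So the first two terms of [30] contribute $O^*(m)$. For the third, Lemma 5(a) and the martingale property of $Z$ give

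$$E\{\Phi(e_lz_l^\top)e_iS_n^\top\}=-(i-1)^{-1}E\{\Phi(e_lz_l^\top)Z_l\}.$$

This expectation is exactly zero. Indeed, $e_l$ and $Z_l$ are functions of $(S_{l-1},\epsilon_l)$, while $E(z_l\mid S_{l-1},\epsilon_l)=0$ by Lemma 5(b). Thus

$$ED_nS_n^\top=O^*(nt^{-3/2}). \tag*{[31]}$$

By [30] and Lemma 5(c), $D_n=HY_n^0+O^*(n^{1/2}/t)$, with $Y_n^0$ independent of $H$. Therefore

$$ED_nD_n^\top=nE(H\Sigma H^\top)+O^*(nt^{-3/2}).$$

The coefficients of $\Phi(J_m)$ are the martingale transforms $\sum_1^m\epsilon_i^\top\Sigma^{-1}A_rx_i$. Their second moments are $\operatorname{tr}(A_r^\top\Sigma^{-1}A_s\,EP_m)$. By [9] and [26], these form the matrix $tI+O^*(t^{1/2})$. Hence [28] gives

$$ED_nD_n^\top=\frac nt\sum_rA_rVA_r^\top+O^*(nt^{-3/2})=\frac ntB\Lambda B^\top+O^*(nt^{-3/2}).$$

Combining this with [23] and [31] proves [11] for both schemes. For the scheme of Theorem 1, $\Lambda=V=\sigma^2/\beta^2$, which gives [6]. The assertions about the cumulative cost follow by summation. Every constant used depends only on the quantities listed in Theorem 2, because [2] and [3] confine $B$ to a compact set of invertible matrices. ∎

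We turn to the lower bound, in the setting of Theorem 3. Expectations now include the prior, and $\theta$ is no longer set equal to zero. For a given procedure, put

$$R_n=E\sum_1^n|x_i-\theta|_Q^2,\qquad\Gamma_n=R_n-\kappa_1\log n-\kappa_2\log\log n\quad(n\ge3).$$

The following lemma says that $\Gamma_n$ is nearly nondecreasing along any string of stages on which it is bounded above. Its proof applies the integration by parts behind the van Trees inequality (15) twice, first in $\theta$ and then in $B$.

**LEMMA 6.** *For every $C_0$ there is a constant $C$, not depending on the procedure, with the following property. If $3\le l<N$ and $\Gamma_j\le C_0$ for $l<j\le N$, then $\Gamma_N\ge\Gamma_l-C(\log l)^{-1/9}$.*

*Proof:* No constant below depends on the procedure, $l$, or $N$. Let $u_0=x_1-\theta$ and, for $1\le n<N$,

$$u_n=x_{n+1}-\theta+B^{-1}S_n/n=x_{n+1}-\bar x_n+B^{-1}\bar y_n. \tag*{[32]}$$

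Put $\alpha_n=E|u_n|_Q^2$, which is finite because $R_N$ is, and $s_n=\alpha_0+\dots+\alpha_{n-1}$.

Given the randomization, the joint density of the parameters and the first $n$ responses is proportional to

$$\pi(\theta,B)\exp\Big\{-\frac12\sum_1^n|y_i-B(x_i-\theta)|^2_{\Sigma^{-1}}\Big\}.$$

For fixed data it is continuously differentiable with compact support in $(\theta,B)$, so integration by parts in the parameters produces no boundary terms. Also $E|\nabla\log\pi|^2\le4\int|\nabla\phi|^2<\infty$.

The logarithmic gradient of this density in $\theta$ is $\nabla_\theta\log\pi-B^\top\Sigma^{-1}S_n$. For fixed data and $B$, the vector $VQu_n$ does not depend on $\theta$, by [32]. Integration by parts therefore gives

$$|Eu_n^\top QB^{-1}S_n|=|Eu_n^\top QV\nabla_\theta\log\pi|\le C\alpha_n^{1/2}.$$

Expanding $|u_n-B^{-1}S_n/n|_Q^2$, we obtain

$$R_{n+1}-R_n\ge\frac{\kappa_1}{n}+\alpha_n-\frac{C\alpha_n^{1/2}}{n}\ge\frac{\kappa_1}{n}+\Big(1-\frac1{2\sqrt n}\Big)\alpha_n-Cn^{-3/2}. \tag*{[33]}$$

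If $k=0$, summation of [33] proves the lemma. Assume from now on that $k\ge1$, so that $\kappa_2>0$. Summing [33] and using $\Gamma_{n+1}\le C_0$ shows that $s_n\le C(1+\log t)$ for $l\le n<N$.

This bound forces $T_n$ to be close to $Y_n$ at most stages. We have $y_i-e_i=Bu_{i-1}$ for $i\ge2$, and $y_1=Bu_0+\epsilon_1$. Hence

$$\omega_n:=n^{-1/2}\|T_n-Y_n\|_2\le Cn^{-1/2}\Big(1+\sum_{i<n}\alpha_i^{1/2}\Big).$$

Hardy's inequality, $\sum_j(j^{-1}\sum_{i\le j}c_i)^2\le4\sum_ic_i^2$, gives $\sum_{j\le n}\omega_j^2/j\le C(1+s_n)$. Call $n\in[l,N)$ *regular* if $\omega_n\le t_n^{-1/4}$. Grouping the indices according to the dyadic size of $t_n$, we get

$$\sum_{n\text{ not regular}}\frac1{nt_n}\le\sum_{l\le n<N}t_n^{-1/2}\,\frac{\omega_n^2}{n}\le Ct_l^{-1/3}. \tag*{[34]}$$

We claim that every regular $n$ satisfies

$$\alpha_n\ge\frac{\kappa_2}{nt}\big(1-Ct^{-1/9}\big). \tag*{[35]}$$

By enlarging $C$ we may assume that $n$ is large. Let $g$ be the projection of $n^{-1/2}T_n$ on the ball of radius $\log t$ about the origin. It is a bounded function of the data. Let $g^0=n^{-1/2}Y_n^0$. This vector is normal, has covariance matrix $\Sigma+O(t^{-3})$, and is independent of $(\theta,B,\epsilon_1,\dots,\epsilon_m)$. Regularity, Lemma 5(c), and the normal tail bound give

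$$\|n^{-1/2}T_n-g^0\|_2+\|g-g^0\|_2=O(t^{-1/4}). \tag*{[36]}$$

Since $g-g^0=O^*(1)$, interpolation between $L^2$ and $L^6$ also gives $\|g-g^0\|_3=O^*(t^{-1/8})$.

Choose the $A_r$ to depend smoothly on $B$, by orthonormalizing a fixed basis of $\mathcal B_0$. For fixed data, the derivative of $u_n$ with respect to $B$ in the direction $A_r$ is $-K_r\bar y_n$. The corresponding derivative of the log likelihood is

$$\zeta_r=\sum_1^n\epsilon_i^\top\Sigma^{-1}A_r(x_i-\theta).$$

Put $\psi=\sum_r\zeta_rK_rg$. Integrate $u_n^\top QK_rg$ by parts along the vector field $A_r$, and sum over $r$. The result is

$$Eu_n^\top Q\psi=\sum_rE(K_r\bar y_n)^\top QK_rg+O(\alpha_n^{1/2}\log t). \tag*{[37]}$$

The remainder collects the derivatives of $QK_r$ and of $\log\pi$ and the divergence of $A_r$. All terms are integrable, because $g$ is bounded and $u_n,\bar y_n,\zeta_r$ are in $L^2$. By [10] and [36], the sum on the right of [37] equals $n^{-1/2}\{\kappa_2+O(t^{-1/4})\}$.

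It remains to estimate $\psi$. Define

$$\zeta_r^0=-\sum_{i=2}^m\epsilon_i^\top\Sigma^{-1}A_rB^{-1}\frac{S_{i-1}}{i-1},\qquad\psi^0=\sum_r\zeta_r^0K_rg^0 .$$

By [32] and the orthogonality of martingale differences,

$$\|\zeta_r-\zeta_r^0\|_2^2\le C\{s_n+\log(n/m)\}=O(\log t).$$

Also $\zeta_r^0=O^*(t^{1/2})$ by [15]. Hence

$$\|\psi-\psi^0\|_2\le C\sum_r\big\{\|\zeta_r-\zeta_r^0\|_2\log t+\|\zeta_r^0\|_6\|g-g^0\|_3\big\}=O^*(t^{3/8}).$$

Given $B$, the $\zeta_r^0$ are uncorrelated with mean $0$ and common variance $\sum_{i<m}i^{-1}$, by [9], and they are independent of $g^0$. Thus $E|\psi^0|_Q^2=\kappa_2t+O(\log t)$. The Schwarz inequality applied to [37] now gives

$$\alpha_n^{1/2}\big\{(\kappa_2t)^{1/2}+O^*(t^{3/8})\big\}\ge n^{-1/2}\big\{\kappa_2-O(t^{-1/4})\big\},$$

which proves [35].

Finally, sum [33] over $l\le n<N$. Use [35] at the regular indices, and use $\alpha_n\ge0$ together with [34] at the others. This yields

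$$R_N-R_l\ge\sum_{l\le n<N}\Big(\frac{\kappa_1}{n}+\frac{\kappa_2}{n\log n}\Big)-Ct_l^{-1/9}.$$

The sum is at least $\kappa_1\log(N/l)+\kappa_2(\log\log N-\log\log l)$, and the lemma follows. ∎

*Proof of Theorem 3:* The linear functions in the support of $\pi$ satisfy [2] and [3] with common constants, and their roots are bounded. By the uniformity in Theorem 2, $\Gamma_n$ is bounded for the scheme [7]. Under the stated condition it is also bounded for the scheme of Theorem 1. Thus the infimum $\Gamma_n^*$ of $\Gamma_n$ over all procedures satisfies $\Gamma_n^*\le C_0$ for some $C_0$ and all $n\ge3$. Each $\Gamma_n^*$ is finite, because $R_n\ge0$.

Fix $3\le l<N$ and any procedure. Let $l'$ be the last index in $[l,N]$ at which $\Gamma_{l'}\ge\Gamma_l^*$. Such an index exists because $l$ qualifies. Either $l'=N$, or Lemma 6 applies between $l'$ and $N$. In both cases $\Gamma_N\ge\Gamma_l^*-C(\log l)^{-1/9}$. Taking the infimum over procedures gives

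$$\Gamma_N^*\ge\Gamma_l^*-C(\log l)^{-1/9}\qquad(3\le l<N).$$

With $l=3$, this shows that $\Gamma_N^*$ is bounded below. Letting first $N$ and then $l$ tend to infinity shows that $\liminf\Gamma_n^*\ge\limsup\Gamma_n^*$. This proves [13]. The assertions about the two schemes follow because their $\Gamma_n$ are bounded. ∎

*Proof of Corollary 1:* Take $Q=B^\top\Sigma^{-1}B=V^{-1}$, so that $\operatorname{tr}(QV)=d$ and $\operatorname{tr}(Q\Lambda)=k$ for every $B$. The linear members of $\mathcal M$ include a nonempty open subset of $\mathbb R^d\times\mathcal B_+$. Theorem 3, with a smooth prior supported there, gives the lower bound. For the upper bound, use [7] with $x_1=0$. By [3] and Lemma 4,

$$E|M(x_i)|^2_{\Sigma^{-1}}-E|x_i-\theta|_Q^2=O(i^{-1-\lambda/3})$$

uniformly on $\mathcal M$. These differences are summable, so Theorem 2 applies. ∎

The same results determine the regret of minimization with noisy gradients.

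**COROLLARY 2.** *Let $M=\nabla f$ satisfy [2] and [3], with $B$ symmetric and having eigenvalues $\beta_1,\dots,\beta_d$. Let $\Sigma=\sigma^2I$, and let $\mathcal B$ consist of the symmetric matrices. For the scheme [7],*

$$E\sum_1^n\{f(x_i)-f(\theta)\}=\frac{\sigma^2}2\sum_r\frac1{\beta_r}\log n+\frac{\sigma^2}2\Big\{\sum_r\frac1{\beta_r}+\sum_{r<s}\frac{\beta_r+\beta_s}{\beta_r^2+\beta_s^2}\Big\}\log\log n+O(1).$$

*For normal errors, no procedure improves on this by an unbounded amount uniformly over a nonempty open set of strictly convex quadratic functions.*

*Proof:* Take $Q=B/2$. By [3], $f(x)-f(\theta)=|x-\theta|_Q^2+O(|x-\theta|^{2+\lambda})$, and the remainders have summable expectations by Lemma 4. Use coordinates in which $B$ is diagonal, and let $E_{rs}$ denote the matrix units. An orthonormal basis for [9] consists of the matrices

$$\beta_rE_{rr}\qquad\text{and}\qquad(\beta_r^{-2}+\beta_s^{-2})^{-1/2}(E_{rs}+E_{sr})\quad(r<s).$$

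The corresponding matrices $B^{-1}AB^{-1}$ are $E_{rr}/\beta_r$ and $(\beta_r^2+\beta_s^2)^{-1/2}(E_{rs}+E_{sr})$. Substitution in [10] and [12] gives the expansion. The last assertion follows from Theorem 3 with a smooth prior supported in the given open set. ∎

The lower bounds above concern averages or suprema over parameters, as they must, since a procedure that happens to remain at the root has no cost. They are proved for normal errors, whereas the upper bounds hold for every error distribution allowed in [1]. Theorem 1 treats the lagged slope estimate; the unlagged estimate admitted by Condition C of ref. 1 is not covered. The constant $c^*$ in [13] is shown to exist but is not evaluated.
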